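# Tensor Completion from a Single Lattice at the Parameter-Count Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanatsoulis, Fu, Sidiropoulos and Akçakaya showed that a low-rank tensor can be completed from regular samples that form overlapping, fully observed sub-tensors. This paper treats uniform sampling in the classical sense, where the samples form a single lattice. A lattice causes aliasing, because each rank-one term can be multiplied by a harmonic that equals one on the lattice. We show that for generic tensors of order at least three, aliasing is typically the only ambiguity almost down to the rate set by counting parameters. One additional sample removes it. Specifically, when the side lengths and the rank allowed by the parameter count are large, almost every lattice of a given prime index attains a fraction $1-\varepsilon$ of that rank. For an $N\times N\times N$ tensor, $N\ge3$, sampled where $i+j+k\equiv0 \pmod N$, the threshold is exact: generic rank-one terms are determined up to aliasing if and only if there are at most $N/3$ of them. The results concern noiseless identifiability and do not provide an efficient algorithm.

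## I. Introduction

Classical sampling theory describes exactly what is lost when a signal is restricted to a lattice [1], [2]. Frequencies that differ by a vector of the dual lattice become indistinguishable, and band limitation serves to rule out this confusion. A tensor of low canonical polyadic (CP) rank has few parameters but need not be band-limited, so that theory does not say what a lattice reveals about it.

Kanatsoulis, Fu, Sidiropoulos and Akçakaya [3] proved that low rank can replace band limitation for several regular patterns of slabs, fibers and entries. Each pattern is a union of fully observed sub-tensors. These are decomposed separately, and overlaps between them align the factors. For an $N\times N\times N$ tensor of rank $F$, their generic conditions require at least $4FN$ samples, while the model has $F(3N-2)$ parameters.

This leaves room both in the number of samples and in the form of the pattern. *Can one lattice, with no fully observed sub-tensor and no densely sampled region, determine a tensor from about as many samples as it has parameters?*

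Other structured schemes rely on complete fibers [4], a fully observed core [5], or densely sampled slices [6]. The scheme in [5] attains the parameter count of the Tucker model. For uniformly random entries and fixed CP rank, $(1+o(1))N\log N$ samples are necessary and sufficient [7]. Conditions for general patterns appear in [8], [9], and the finite ambiguities of rank-one completion are studied in [10]. These works do not give a threshold for lattices. The pattern $i+j+k\equiv0\pmod N$ also occurs in algebraic statistics, as the group-based model on a three-leaf tree. The general dimension theorem for mixtures of $F$ group-based models in [11] needs at least $2F+5$ leaves.

**Contributions:** We answer the question affirmatively for generic factors.

- For every order $D\ge3$, almost every lattice of a given prime index attains the parameter count up to a factor $1-\varepsilon$. The side lengths and the rank allowed by the count must exceed a constant depending only on $D$ and $\varepsilon$. For equal sides we give explicit lattices.
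- For the cyclic Latin square, which has one sample per fiber, the exact rank threshold is $\lfloor N/3\rfloor$. A related bound reduces the sample count in the rank-1000 example of [3] from 37% above the parameter count to 3.1% above it.
- In these cases a lattice of index $n$ admits exactly $n^F$ completions of rank at most $F$, and one more entry selects the right one. For real factors and odd $n$, the lattice alone determines the real completion.

The proofs build on the splitting method for secant varieties [12], [13] and on tangency arguments for uniqueness [9], [14]. The use of rigidity after deleting a slab follows an idea from graph rigidity [15]. The new steps are two constructions that make the splitting method work on sparse lattices. One packs disjoint rods into a box, and the other uses chirps.

## II. Tensor and Lattice Preliminaries

Write $[N]=\{0,\dots,N-1\}$. A tensor of order $D\ge3$ is a complex function on $B=[N_1]\times\dots\times[N_D]$, where all $N_m\ge2$. Put $V=\prod_mN_m$ and $S=\sum_mN_m$. A *mode-$m$ slab* fixes the coordinate $x_m$, and a *fiber* fixes all coordinates but one. The CP model is
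$$X=\sum_{f=1}^F T_f,\qquad T_f(x)=\prod_{m=1}^D a_{f,m}(x_m).$$
A statement holds for *generic* factors if it holds outside a proper algebraic subset of the factor space. It then holds almost surely under every absolutely continuous distribution of real or complex factors.

For $n\ge1$ and $\gamma\in\mathbb Z^D$, define
$$\Lambda=\{x\in\mathbb Z^D:\gamma\cdot x\equiv0 \!\!\pmod n\},\qquad \Omega=\Lambda\cap B,\qquad R=\frac{V}{nS}.$$
We call $\Lambda$ *admissible* if at least three of the $\gamma_m$ are coprime to $n$. It then has index $n$, and $R$ is approximately the number of samples divided by the number of parameters per term. Set $\omega=\exp(2\pi\sqrt{-1}/n)$ and $\chi(x)=\omega^{\gamma\cdot x}$.

We use two classical results.

**Theorem 1** (trisecant lemma [16, Prop. 2.6]). *Let $W\subset\mathbb C^M$ be an irreducible algebraic cone that spans $\mathbb C^M$, and let $F\le M-\dim W$. The span of $F$ generic points of $W$ meets $W$ only in the $F$ lines spanned by those points.*

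**Theorem 2** (Fine and Wilf [17]). *A sequence of length at least $p+p'-\gcd(p,p')$ with periods $p$ and $p'$ has period $\gcd(p,p')$.*

## III. Lattice Sampling Mechanisms

### A. Limits and General Strategy

We begin with what cannot be achieved.

**Proposition 1.** *Let the factors be generic.*

*(a) For any pattern of fewer than $F(S-D+1)$ entries, infinitely many $F$-tuples of rank-one tensors fit the samples.*

*(b) Let $D=3$. For any finite-index sublattice of $\mathbb Z^3$ that is not of the admissible form, infinitely many tensors of rank at most $F$ fit the samples.*

An admissible lattice still has a finite ambiguity. The tensor $\chi$ has rank one and equals $1$ on $\Omega$, so each *alias* $\sum_f\chi^{\nu_f}T_f$, with $\nu\in[n]^F$, has the same samples as $X$.

**Definition.** The pattern $\Omega$ *resolves rank $F$* if the following holds for generic factors. Whenever $T'_1,\dots,T'_F$ have rank at most one and $\sum_fT_f'=X$ on $\Omega$, they can be ordered so that $T'_f=\chi^{\nu_f}T_f$ for some $\nu\in[n]^F$.

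**Proposition 2.** *Suppose that $\Lambda$ is admissible and $\Omega$ resolves rank $F$. Choose $x^*\in B$ with $\gamma\cdot x^*$ coprime to $n$. For generic factors, exactly $n^F$ tensors of rank at most $F$ agree with $X$ on $\Omega$, and they take distinct values at $x^*$. If $n$ is odd and the factors are generic and real, then $X$ is the only real one.*

Both propositions are proved in Appendix A. A suitable unit vector can always serve as $x^*$.

To show that a lattice resolves rank $F$, we study the Jacobian of the map from factors to samples. Its maximal rank can be certified at a single choice of factors. We cut $B$ into blocks and support each term on its own block. The Jacobian then splits into small independent systems, each containing at most one complete rank-one term. A separate argument passes from this local information to uniqueness.

### B. Fine lattices

Let $\rho=(\rho_1,\dots,\rho_D)$ be positive integers. We call $\Lambda$ *$\rho$-fine* if, for each $m$, the sums $\sum_{l\ne m}\gamma_lx_l$ with $x_l\in[\rho_l]$ take every value modulo $n$. In other words, every window with sides $\rho_l$ in every slab contains a lattice point.

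**Theorem 3.** *Let $\Lambda$ be admissible and $\rho$-fine. Suppose that $\eta>0$ and positive integers $L_1,\dots,L_D$ satisfy*
$$\rho_m\le\eta\lfloor N_m/L_m\rfloor\ \text{ for all } m,\qquad L_1\cdots L_D\le(1-13D\eta)R .$$
*Then $\Omega$ resolves every rank $F\le L_1\cdots L_D$, and $|\Omega|\le(1+\eta)^DV/n$.*

The proof is in Appendix D, and uses the lemmas of Appendices B and C. For equal sides, an explicit lattice meets these conditions.

**Corollary 1.** *Let all $N_m=N$. For an integer $\beta\ge1$, take $n=1+\beta+\dots+\beta^{D-1}$ and $\gamma=(1,\beta,\dots,\beta^{D-1})$. Then $\Omega$ resolves every rank*
$$F\le\bigl(1-53D\,R^{-1/(D(D-1))}\bigr)R,$$
*and $|\Omega|\le(1+o(1))DNR$ as $R\to\infty$ with $D$ fixed.*

### C. Typical lattices

Most lattices behave in the same way, whatever the ratios of the side lengths.

**Theorem 4.** *For every $D\ge3$ and $0<\varepsilon<1$ there is a constant $C$ with the following property. Let $n$ be prime, and suppose that $R\ge C$ and all $N_m\ge C$. For at least a fraction $1-\varepsilon$ of the vectors $\gamma\in\{1,\dots,n-1\}^D$, the pattern $\Omega$*

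- *has at most $(1+\varepsilon)V/n$ entries,*
- *resolves every rank $F\le(1-\varepsilon)R$, and*
- *resolves no rank $F>(1+2\varepsilon)R$.*

**Corollary 2.** *Fix $D\ge3$ and $\varepsilon>0$. If $F$, all $N_m$, and $V/(FS)$ are sufficiently large, then one lattice and one further entry determine a generic tensor with $F$ terms, among tensors of rank at most $F$, from at most $(1+\varepsilon)FS$ samples.*

The proofs are in Appendix E. The rank may remain a large constant while the sides grow. In that regime a lattice avoids the logarithmic factor that uniformly random sampling requires [7].

### D. Latin square sampling

For third-order tensors whose sides are at least the index, we obtain non-asymptotic bounds.

**Theorem 5.** *Let $D=3$, and let $\Lambda$ be admissible with index $n\ge3$.*

*(a) If all $N_m\ge qn$ for an integer $q\ge1$, then $\Omega$ resolves every rank $F\le q^2\lfloor(n-1)/3\rfloor$.*

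*(b) If $N_1=N_2=N_3=n$, then $\Omega$ resolves rank $F$ if and only if $F\le n/3$.*

The proof is in Appendix F. Its main point is that shifting a chirp changes its frequency. With chirps as factors, a Fourier transform reduces each local system to $n$ systems of three equations.

## IV. Comparison and Insights

Consider the example of [3], a $512\times512\times513$ tensor of rank $1000$. Theorem 5(a) with $n=85$ and $q=6$ covers all ranks up to $36\cdot28=1008$.

| Pattern | Samples | Ratio to parameter count |
|---|---|---|
| Best scheme reported in [3] | 2,097,664 | 1.367 |
| $i+j+k\equiv0\pmod{85}$, plus one entry | 1,582,118 | 1.031 |
| Lower bound of Proposition 1(a) | 1,535,000 | 1 |

The patterns also differ in structure. If $n\ge\max_mN_m$ and all $\gamma_m$ are coprime to $n$, no two lattice samples lie on the same fiber. Thus neither complete sub-tensors nor overlaps between them are needed for identifiability from regular samples.

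Some regular patterns do need calibration data. Sampling $k_y\equiv t\pmod n$ in every coil, as in the circular-shift fMRI scheme of [3], corresponds to $\gamma=(1,-1,0)$. For $n\ge2$ this lattice is not admissible, and by itself it leaves infinitely many completions.

The patterns of [3] have one advantage that ours lack: they reduce completion to the decomposition of complete tensors. The constants in Theorems 3 and 4 are also large, so Theorem 5 is the useful statement at moderate sizes.

## V. Conclusion

For generic tensors of order at least three, with large rank, sides and compression ratio, one lattice and one further entry attain the parameter count asymptotically. For the cyclic Latin square, the parameter count gives the exact rank threshold. We have not determined the best lattice rate at small fixed rank, the sensitivity to noise, or the computational cost of reconstruction at these rates.

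## Appendix A: Proof of Propositions 1 and 2

Rank-one tensors form an irreducible variety of dimension $S-D+1$. Proposition 1(a) therefore follows from the theorem on the dimension of fibers.

For (b), suppose first that the lattice projects onto $\mathbb Z^2$ in each pair of coordinates. Then each unit vector generates the quotient of $\mathbb Z^3$ by the lattice, so the lattice is admissible.

Otherwise, after reordering the modes, the projection $\Lambda'$ on the first two coordinates omits $e_1$. For any function $g:\mathbb Z^2/\Lambda'\to\mathbb C^*$, the rank-one tensor $E(x)=g(x_1e_1)/g(-x_2e_2)$ equals $1$ on the lattice. Its value at $e_1$ is an arbitrary nonzero number. Replacing $T_1$ by $ET_1$ gives infinitely many completions.

For Proposition 2, the numbers $T_f(x^*)$ are jointly generic, and $\chi(x^*)$ is a primitive $n$th root of unity. Equality at $x^*$ of two aliases with different $\nu$ is a nontrivial linear condition on these numbers. For real factors and odd $n$, so is the vanishing at $x^*$ of the imaginary part of an alias with $\nu\ne0$. There are finitely many such conditions. ∎

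## Appendix B: Rigidity, Uniqueness and Splitting

In this appendix $\Omega$ is any subset of a finite product set. At factors $a$, the Jacobian acts on perturbations $u$ by
$$J_a(u)(x)=\sum_{f}\sum_m u_{f,m}(x_m)\prod_{l\ne m}a_{f,l}(x_l),\qquad x\in\Omega .$$
A perturbation is *trivial* if $u_{f,m}=\lambda_{f,m}a_{f,m}$ with $\sum_m\lambda_{f,m}=0$ for each $f$.

Call $\Omega$ *$F$-rigid* if, for some nonzero vectors $a_{f,m}$, the kernel of $J_a$ contains only trivial perturbations. This is a maximal-rank condition, so it then holds generically. It also implies rigidity for every smaller $F$. To *delete a slab* means to remove its index from the product set and its entries from $\Omega$.

Let $M(a)\subset\mathbb C^\Omega$ be the image of $J_a$, and put
$$K(a)=\{t\in\mathbb C^\Omega:\ t\,\mathbf 1_H\in M(a)\text{ for every slab }H\}.$$
Part (i) below is a form of the stress criterion for global rigidity in [9].

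**Lemma 1.** *Let $\Omega\subset B$ be $F$-rigid.*

*(i) Suppose that $\dim K(a)\le F$ generically. Then, for generic factors, any $F$ tensors of rank at most one whose sum equals $X$ on $\Omega$ agree on $\Omega$ with $T_1,\dots,T_F$, up to order.*

*(ii) The hypothesis of (i) holds if $\Omega$ remains $F$-rigid after any one slab is deleted.*

*Proof.* The vectors $t_f=T_f|_\Omega$ lie in $K(a)$. By rigidity they are linearly independent.

(i) The hypothesis gives $K(a)=\operatorname{span}(t_1,\dots,t_F)$. Let $Y$ be the Zariski closure of the set of all sample vectors of the model. For generic $a$, the point $X|_\Omega$ is a smooth point of $Y$ with tangent space $M(a)$. If factors $a'$ give the same samples, then $M(a')\subset M(a)$. Their sampled terms $t'_f$ thus lie in $K(a')\subset K(a)$.

Let $W$ be the closure of the set of sampled rank-one tensors. It is an irreducible cone spanning $\mathbb C^\Omega$. Rigidity gives $\dim W=S-D+1\ge2$ and $|\Omega|\ge F\dim W$. For $F\ge2$ this implies $F\le|\Omega|-\dim W$, so by Theorem 1 each $t'_f$ is a multiple of some $t_g$. For $F=1$ that conclusion is immediate. Since $\sum_ft'_f=\sum_ft_f$ and the $t_f$ are independent, the two lists agree up to order.

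(ii) Let $t\in K(a)$ and $H=\{x_m=i\}$, and write $t\mathbf 1_H=J_a(u)$. This vector vanishes off $H$. By rigidity after deleting $H$, we can subtract a trivial perturbation so that only the entries $u_{f,m}(i)$ remain.

Summing over $i$ gives $t=J_a(u^{(m)})$, where $u^{(m)}$ perturbs mode $m$ only. Now $u^{(1)}-u^{(2)}$ lies in the kernel and is trivial. Hence $u^{(1)}_{f,1}$ is a multiple of $a_{f,1}$ for every $f$, and $t\in\operatorname{span}(t_1,\dots,t_F)$. ∎

Next, partition each index set into parts, and call a product of parts a *block*. Assign each term a *home* block, with different terms in different homes. In a block $Q$, the term whose home is $Q$ is the *host*. A term whose home differs from $Q$ in mode $m$ only is a *mode-$m$ guest*. The *local system* of $Q$ is
$$\sum_m u_m(x_m)\prod_{l\ne m}a_l(x_l)+\sum_m\sum_{g}v_{m,g}(x_m)\prod_{l\ne m}b_{m,g,l}(x_l)=0,\quad x\in\Omega\cap Q. \tag{1}$$
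Here $g$ runs over the mode-$m$ guests, the unknowns are $u$ and $v$, and the first sum is absent if there is no host.

Call $Q$ *good* if, for some coefficient vectors $a_l\ne0$ and $b_{m,g,l}$, every solution has $v=0$ and $u$ trivial. The next lemma is the splitting method of [12], [13], applied to a subset of the entries.

**Lemma 2.** *If all blocks are good, then $\Omega$ is $F$-rigid.*

*Proof.* Support the factors of each term on the sides of its home. The equations $J_a(u)=0$ in $Q$ are then exactly (1), and each unknown $u_{f,m}(i)$ belongs to exactly one block.

The host and guests of a block are distinct terms, so their coefficient vectors can be chosen independently. Each good block therefore imposes a nonempty Zariski-open condition on the linear space of supported factors. Choose factors that meet all these conditions. Then every kernel vector vanishes outside the homes and is trivial inside them. ∎

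**Lemma 3.** *Let $P\subset Q$ be a product set with the same mode-$m$ side as $Q$. Suppose that $E\subset P$ has at least $r$ points in each mode-$m$ slab of $Q$. For generic coefficient vectors supported on the sides of $P$, a sum of $r$ mode-$m$ guests vanishes on $E$ only if all its unknowns are zero.*

*Proof.* The equations separate by slab. In one slab choose $r$ points of $E$. Taking the coefficient vectors of guest $g$ to be the unit vectors of the $g$th point produces an identity matrix. The corresponding determinant is thus a nonzero polynomial, and there are finitely many slabs. ∎

## Appendix C: Lattice Lemmas

Let $\Lambda$ be admissible, and put $\Lambda_m=\Lambda\cap\{x_m=0\}$. Any two coordinates of a lattice point can be prescribed, because some third $\gamma_l$ is a unit modulo $n$. Hence the $l$th coordinates of $\Lambda_m$ fill $\mathbb Z$ for $l\ne m$, and $\Lambda=\Lambda_1+\Lambda_2$.

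**Lemma 4.** *Let $\Lambda$ be $\rho$-fine. Fix $x_m$, and let each other $x_l$ range over $s_l$ consecutive integers. The number of lattice points so obtained lies between*
$$\frac1n\prod_{l\ne m}(s_l-\rho_l+1)_+\qquad\text{and}\qquad\frac1n\prod_{l\ne m}(s_l+\rho_l-1).$$
*Moreover, $\Lambda_m$ is generated by its short vectors, meaning those $d$ with $|d_l|\le\rho_l$ for all $l$.*

*Proof.* Choose $A\subset\prod_{l\ne m}[\rho_l]$ with one point for each residue of $\gamma\cdot x$. The translates of $A$ by the lattice points of the hyperplane tile that hyperplane. The translates by points of the given box cover a box with sides $(s_l-\rho_l+1)_+$, and they lie in a box with sides $s_l+\rho_l-1$. This proves both bounds.

The vectors $z\pm e_l-z'$ that lie in $\Lambda_m$, with $z,z'\in A$, are short. Let $\Lambda'$ be the subgroup they generate. The set $A+\Lambda'$ is invariant under $\pm e_l$ for every $l\ne m$. So $\Lambda'$ has index at most $n$ in $\{x_m=0\}$, and $\Lambda'=\Lambda_m$. ∎

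**Lemma 5.** *Let $Q$ be a product of integer intervals. Assume that either (a) all its sides have at least $n$ points, or (b) $\Lambda$ is $\rho$-fine and side $m$ has at least $2D\rho_m$ points for each $m$. Let $\Psi(x)=\sum_mu_m(x_m)$ take values in an abelian group $G$ and vanish on $\Lambda\cap Q$. Then $\Psi(x)=(\gamma\cdot x)g$ on $Q$, for some $g\in G$ with $ng=0$.*

*Proof.* Suppose first that the $u_m$ are defined on $\mathbb Z$ and that $\Psi$ vanishes on all of $\Lambda$. Given $m$, choose $l\ne m$ and $c$ with $e_m+ce_l\in\Lambda$. For any $i$, take $x\in\Lambda$ with $x_m=i$ and $x_l=0$. Comparing $x$ with $x+e_m+ce_l$ gives
$$u_m(i+1)-u_m(i)=u_l(0)-u_l(c).$$
So $\Psi$ is affine. It vanishes on $\Lambda$, and is therefore a homomorphism on $\mathbb Z^D/\Lambda\cong\mathbb Z_n$, as claimed. It remains to reduce both cases to this situation.

In case (a), every slab of $Q$ contains a lattice point, and changing one coordinate by $n$ preserves the lattice. Thus each $u_m$ has period $n$, and we extend it periodically.

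In case (b), write $\Delta_pu(i)=u(i+p)-u(i)$. For $m=2,\dots,D$, choose short vectors $d^{(m)}\in\Lambda_m$ with first coordinates $p_m\ge0$. Differencing $\Psi$ along all of them cancels $u_2,\dots,u_D$. By Lemma 4, for any $x_1$ there is a lattice point whose other coordinates are at least $(D-1)\rho_l$ from the ends of their intervals. Hence
$$\Delta_{p_2}\cdots\Delta_{p_D}u_1=0$$
wherever this expression is defined.

The sequence $\Delta_{p_3}\cdots\Delta_{p_D}u_1$ has at least $2\rho_1$ terms and has every possible nonzero $p_2$ as a period. These periods are at most $\rho_1$, and their greatest common divisor is $1$. By Theorem 2 the sequence is constant, so $p_2$ may be replaced by $1$. Repeating this for $p_3,\dots,p_D$ gives $\Delta_1^{D-1}u_1=0$. The same holds in every mode.

Extend each $u_m$ to $\mathbb Z$ by this recurrence. All differences of $\Psi$ of order $D-1$ then vanish on $\mathbb Z^D$. Choose $x^0\in\Lambda\cap Q$ with every coordinate at least $(D-1)\rho_l$ from the ends. The short vectors of $\Lambda_1$ and $\Lambda_2$ generate $\Lambda$. Newton's formula expresses every value of $\Psi$ on $\Lambda$ as an integer combination of differences at $x^0$, of order at most $D-2$, along these vectors. Those differences use only points of $\Lambda\cap Q$, so they vanish. ∎

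**Lemma 6.** *If $B$ satisfies (a) or (b) of Lemma 5, and $\Omega$ is $F$-rigid with $\dim K(a)\le F$ generically, then $\Omega$ resolves rank $F$.*

*Proof.* By Lemma 1(i), competing terms satisfy $T'_f=T_f$ on $\Omega$ after reordering. Every slab contains a sample and $T_f$ has no zero entry, so the factors of $T'_f$ have no zero entry. Apply Lemma 5 to $T_f'/T_f$ with $G=\mathbb C^*$. ∎

## Appendix D: Proof of Theorem 3 and Corollary 1

The bound on $|\Omega|$ follows from Lemma 4. By Lemmas 1(ii) and 6, it suffices to prove rigidity for $F=L_1\cdots L_D$ with at most one slab deleted.

Partition $[N_m]$ into $L_m$ intervals of at least $\lfloor N_m/L_m\rfloor$ points each, and make every block a home. Each block has $L_m-1$ guests of mode $m$. Fix a block, with $s_m$ points on side $m$ before the deletion. By Lemma 2, we need only show that it is good.

**Counting samples.** Put
$$w_m=\frac1n\prod_{l\ne m}s_l,\qquad \theta_m=\frac{L_m}{w_m},\qquad\kappa=2D\eta<\frac16 .$$
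Since $1\le\rho_m\le\eta s_m$, we have $N_m/L_m\le s_m+1\le(1+\eta)s_m$. Therefore
$$\sum_m\theta_m\le(1+\eta)^{D-1}\frac FR\le\frac{1-13D\eta}{1-D\eta}\le1-6\kappa. \tag{2}$$

Number the points of side $m$ from $0$, and divide by $s_m$ to obtain a coordinate $y_m\in[0,1)$. If an index is deleted from this side, number from the end farther from it. The *core*, where all $y_m<\kappa$, is then intact and has at least $2D\rho_m$ points on side $m$.

Restrict each $y_l$, $l\ne m$, to a half-open subinterval of $[0,1)$ of length $\phi_l$. After the deletion, such an interval consists of at most two runs of consecutive integers, with at least $\phi_ls_l-2$ points in total. By Lemma 4, every remaining mode-$m$ slab has at least
$$w_m\prod_{l\ne m}(\phi_l-2\eta)_+ \tag{3}$$
samples satisfying these restrictions.

**Packing the rods.** Set
$$\tau=1-\theta_1-3\kappa,\qquad \lambda_m=2\eta+\frac{\theta_m}{\tau-\kappa}\quad(m\ge2).$$
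By (2), $0<\sum_{m\ge2}\theta_m\le\tau-3\kappa$. It follows that
$$\sum_{m\ge2}\lambda_m\le\kappa+\frac{\tau-3\kappa}{\tau-\kappa}\le1-\kappa .$$
We can therefore choose disjoint half-open intervals $U_m\subset[\kappa,1)$ of lengths $\lambda_m$. Let $m'=3$ if $m=2$, and $m'=2$ if $m\ge3$. Define the *rods*
$$P_m=\{y_1\in U_m,\ \kappa\le y_{m'}<\kappa+\tau\},\qquad m\ge2.$$
Let the *cross* be the set of points with at most one coordinate $y_l\ge\kappa$. The rods are disjoint from each other and from the cross. Let $E$ be the set of samples of the block that lie in neither a rod nor the cross.

By (3), the number of samples of $P_m$ in each mode-$m$ slab is at least
$$w_m(\lambda_m-2\eta)(\tau-2\eta)(1-2\eta)^{D-3}\ge w_m(\lambda_m-2\eta)(\tau-\kappa)=L_m .$$

A mode-1 slab meets at most one rod, say $P_m$; take any $m\ge2$ if it meets none. Write $\{m',m''\}=\{2,3\}$. Its samples with $y_{m'}\ge\kappa+\tau$ and $y_{m''}\ge\kappa$ belong to $E$. Their number is at least
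$$w_1(1-\kappa-\tau-2\eta)(1-\kappa-2\eta)(1-2\eta)^{D-3}\ge w_1(1-\tau-3\kappa)=L_1 .$$

**Solving the local system.** Let the host vector $a_l$ be the indicator of $y_l<\kappa$. The host then contributes only on the cross. For $m\ge2$, give the mode-$m$ guests generic coefficients supported on the sides of $P_m$. Give the mode-1 guests unrestricted generic coefficients.

On $E$, equation (1) contains only mode-1 guests, and their unknowns vanish by Lemma 3. On $P_m$, only mode-$m$ guests now remain, and their unknowns vanish for the same reason.

On the core, (1) becomes $\sum_mu_m(x_m)=0$. By Lemma 5 with $G=\mathbb C$, the $u_m$ are constant there and sum to zero. Finally, each remaining index with $y_m\ge\kappa$ has a sample whose other coordinates lie in the sides of the core, by Lemma 4. That sample gives $u_m=0$ at this index. Thus $u$ is trivial and the block is good. This proves Theorem 3. ∎

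**Proof of Corollary 1.** We have $\beta^D\equiv1\pmod n$. After omitting any one mode, the remaining coefficients are therefore a unit times $1,\beta,\dots,\beta^{D-2}$. With digits in $\{0,\dots,\beta\}$, these powers represent all of $0,\dots,n-1$. So the lattice is admissible and $\rho$-fine with
$$\rho_m=\beta+1\le2n^{1/(D-1)}\le2NR^{-1/(D-1)}.$$

Put $\delta=R^{-1/(D(D-1))}$. We may assume $(1-53D\delta)R\ge1$. Take $\eta=4\delta$ and all $L_m$ equal to $L=\lfloor((1-13D\eta)R)^{1/D}\rfloor$. Then $1\le L\le R^{1/D}\le N$, so
$$\eta\lfloor N/L\rfloor\ge2\delta NR^{-1/D}\ge\rho_m .$$
Also $L^D\ge(1-52D\delta)R-DR^{1-1/D}\ge(1-53D\delta)R$. Theorem 3 gives both claims. ∎

## Appendix E: Proof of Theorem 4 and Corollary 2

Throughout, $C$ is large in terms of $D$ and $\varepsilon$. Let $N_1$ be the largest side, $\eta=\varepsilon/(26D)$ and $F_0=(1-\varepsilon)R$. Define $\alpha$ by $V^\alpha=F_0$. Since $1<F_0\le V/N_1\le V^{1-1/D}$, we have $0<\alpha\le1-1/D$. Also $N_1^\alpha\ge F_0^{1/D}$. Set
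$$L_m=\lfloor N_m^\alpha\rfloor\quad(m\ge2),\qquad L_1=\lceil F_0/(L_2\cdots L_D)\rceil .$$
Then $L_m\le2^DN_m^\alpha$ for every $m$, and
$$F_0\le L_1\cdots L_D\le F_0(1+F_0^{-1/D})\le(1-13D\eta)R .$$

Put $\sigma_m=\lfloor\frac\eta2\lfloor N_m/L_m\rfloor\rfloor$ and $c=2^{-D-2}\eta$. For large $C$, we have $\sigma_m\ge cN_m^{1-\alpha}\ge cC^{1/D}$. We show that $\Lambda$ is $2\sigma$-fine with probability at least $1-\varepsilon$.

Fix a mode $m$, and let $P=\prod_{l\ne m}\sigma_l$. Then
$$P\ge c^{D-1}(V/N_1)^{1-\alpha}=c^{D-1}\frac{V}{F_0N_1}N_1^\alpha\ge c^{D-1}nF_0^{1/D}.$$
If $\sigma_l\ge n$ for some $l\ne m$, the fineness condition for $m$ always holds.

Otherwise $n>cC^{1/D}$. Let $Z$ count the ordered pairs of points in $\prod_{l\ne m}[\sigma_l]$ with the same value of $\sum_{l\ne m}\gamma_lx_l$ modulo $n$. Two distinct points have the same value with probability at most $1/(n-1)$. Thus $\mathbb EZ\le P+P^2/(n-1)$, while always $Z\ge P^2/n$. Markov's inequality applied to $Z-P^2/n$ gives
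$$\Pr(Z\ge2P^2/n)\le\frac nP+\frac1{n-1}\le\frac\varepsilon D .$$

If $Z<2P^2/n$, the set $A$ of attained residues satisfies $|A|\ge P^2/Z>n/2$. Hence $A+A=\mathbb Z_n$, which gives the fineness condition for $m$ with $\rho=2\sigma$.

A union bound over $m$ and Theorem 3 give the first two assertions. The third follows from Proposition 1(a), because $(1+\varepsilon)S\le(1+2\varepsilon)(S-D+1)$ for large $C$.

For Corollary 2, take a small $\varepsilon'>0$. The prime number theorem gives a prime $n$ between $(1-2\varepsilon')V/(FS)$ and $(1-\varepsilon')V/(FS)$. Then $F\le(1-\varepsilon')R$. Theorem 4 and Proposition 2 apply, with at most $1+(1+\varepsilon')FS/(1-2\varepsilon')$ samples. ∎

## Appendix F: Proof of Theorem 5

Label the indices of the three modes by $i=\gamma_1x_1$, $j=\gamma_2x_2$ and $k=-\gamma_3x_3$ in $\mathbb Z_n$. An entry is sampled exactly when $k=i+j$.

**Part (a): the blocks.** Let $h=\lfloor(n-1)/3\rfloor$, which we may assume positive. By Lemmas 1(ii) and 6, it suffices to prove $q^2h$-rigidity with at most one slab deleted. By symmetry, assume that any deleted slab is in mode 1.

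Split each mode into $q$ runs of $n$ consecutive indices and a remainder. Each run carries every label once. In each run of mode 1, choose $h$ disjoint triples with cyclically consecutive labels, avoiding the deleted index. Move the other indices of mode 1 to its remainder.

Number the triples by $\nu\in[qh]$. Take as homes the $q^2h$ blocks
$$(\text{triple }\nu)\times(\text{run }p)\times(\text{run }p+\nu \bmod q),\qquad p\in[q].$$

A block that uses two or more remainders has no unknowns. A block that uses only the mode-1 remainder has $h$ guests, all of mode 1, and $n$ samples per mode-1 slab. A block that uses only the remainder of mode 2, or of mode 3, has one guest of that mode and three samples per slab of that mode. All these blocks are good by Lemma 3.

Every other block is of one of two types:

1. It has no host, $h$ guests of mode 1, and one guest of each other mode.
2. It has a host, $h-1$ guests of mode 1, and no other guests.

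After shifting labels, its samples are indexed by $(i,j)\in\{0,1,2\}\times\mathbb Z_n$, with $k=i+j$. Expand (1) in the characters $\omega^{\xi j}$. Each frequency $\xi$ gives one equation in $\mathbb C^3$, whose coordinates are indexed by $i$. Write $\zeta=\omega^\xi$.

**The chirps.** The function $\psi(k)=\exp(\pi\sqrt{-1}\,k(k+n)/n)$ has period $n$ and satisfies $\psi(i+j)=\psi(i)\psi(j)\omega^{ij}$. For $g\in\{1,\dots,h\}$, give a mode-1 guest the coefficient vectors $\omega^{(3g-2)j}/\psi(j)$ and $\psi(k)$. Its contribution to (1) is
$$v_g(i)\,\psi(i)\,\omega^{(3g-2+i)j}.$$
The unknown $v_g(i)$ therefore occurs only at frequency $3g-2+i$, in the direction of the unit vector $e_i$. These frequencies are $1,\dots,3h$. They are distinct and nonzero modulo $n$.

**Type 1.** Choose the other two guests to contribute $y(j)$ and $2^iz(i+j)$, with unknowns $y$ and $z$. At frequency $\xi$, the Fourier coefficients of $y$ and $z$ multiply $(1,1,1)$ and $(1,2\zeta,4\zeta^2)$. The entries of the second vector are distinct, so these two vectors together with any one unit vector are independent. All unknowns vanish.

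**Type 2.** Take the host vectors to be all ones, so that the host contributes $u_1(i)+u_2(j)+u_3(i+j)$. At $\xi\ne0$, the vectors present are $(1,1,1)$, $(1,\zeta,\zeta^2)$, and at most one unit vector.

They are independent unless $\zeta=-1$ and the unit vector is the middle one, $e_1$. This requires $3g-1=n/2$, which holds for at most one $g$. Only $h-1$ guests are needed, so we omit that value of $g$, or any value if there is none.

Then all guest unknowns vanish, and $u_2$ and $u_3$ are constant. The equation at $\xi=0$ makes $u_1$ constant, with $u_1+u_2+u_3=0$. The block is good, and Lemma 2 completes (a).

**Part (b).** If $F>n/3$, then $F(3n-2)\ge(n+1)(3n-2)/3>n^2=|\Omega|$. By Proposition 1(a), rank $F$ is not resolved. Part (a) covers every other case except $n=3F$.

Let $n=3F$. Partition mode 1 into $F$ triples with consecutive labels, and leave the other modes whole. Every block is a home with $F-1$ guests of mode 1. Use the chirps with $g=1,\dots,F-1$. The equality $3g-1=n/2$ is impossible because $3$ divides $n$. The argument for type 2 shows that every block is good, so $\Omega$ is $F$-rigid.

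By Lemma 6, it remains to show that $\dim K(a)\le F$ generically. For one block $Q$, let $M_Q$ be the image of the left side of (1), and define $K_Q$ from it as in Appendix B.

The nonzero frequencies $\xi=n-2$ and $\xi=n-1$ carry no guest. For each of them, define $s_0,s_1,s_2$ by
$$s_0+s_1Z+s_2Z^2=(Z-1)(Z-\omega^\xi).$$
The functional $t\mapsto\sum_{i,j}s_i\omega^{-\xi j}t(i,j)$ annihilates $M_Q$.

Let $t(i,j)=\sum_\mu\hat t_i(\mu)\omega^{\mu j}$ lie in $K_Q$. Its products with $\omega^{(\xi-\mu)j}$ and with $\omega^{(\xi-\mu)(i+j)}$ are linear combinations of its restrictions to slabs, so they lie in $M_Q$. Hence
$$\sum_is_i\hat t_i(\mu)=0,\qquad\sum_is_i\,\omega^{(\xi-\mu)i}\,\hat t_i(\mu)=0 .$$
The first equation, for both values of $\xi$, forces $\hat t(\mu)=c_\mu(1,1,1)$. The second then becomes
$$c_\mu(\omega^{\xi-\mu}-1)(\omega^{\xi-\mu}-\omega^\xi)=0.$$
For $\mu\ne0$, choosing $\xi\ne\mu$ gives $c_\mu=0$. Thus $t$ is constant, and $\dim K_Q\le1$.

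Where a Jacobian has maximal rank, its images form a vector bundle. On that set, $\dim K_Q$ and $\dim K(a)$ are upper semicontinuous. So $\dim K_Q\le1$ holds for generic local coefficients, and hence in all blocks at once for generic factors supported on their homes.

For such factors, $M(a)=\bigoplus_QM_Q$. Therefore $K(a)=\bigoplus_QK_Q$ has dimension at most $F$. A second use of semicontinuity gives the same bound for unrestricted generic factors. ∎
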